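# How Much Can Branching Pay? Exact Variance and Optimal Design of Tree Policy Gradients Without Previsibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured policy gradients share prefixes between rollouts. Their variance is known exactly for one family of estimators, and only under previsible branching, which excludes samplers that share a budget or revisit a finished rollout. We remove both restrictions. For an arbitrary adaptive sampler, we give the exact bias and mean squared error of the anchored estimator. We also decompose the variance of every scalar-advantage estimator that stays unbiased under small perturbations of the model.

We then minimise over all samplers and all such estimators. At every budget, the minimum is determined by the running maximum of a Gittins-type index. Given the same baseline, previsible kernels with ordinary weights come within a factor $9/8$ of the minimum at every budget, and within $1/(2\ln^2 2)\approx1.041$ at large budgets. Both constants are sharp. As a consequence, we obtain a necessary and sufficient condition for branching to pay.

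## 1 Introduction

Tree-structured policy gradients replace the independent completions of GRPO and RLOO (Shao et al., 2024; Ahmadian et al., 2024) by rollouts with common prefixes. Anonymous (2026), cited below as A26, found the exact variance of such an estimator. Their Theorem 3.5 treats one family of weights and leave-one-out baselines. It assumes *previsibility*: the number of children of a vertex depends only on the path to that vertex.

As A26 observe, Tree-GRPO (Ji et al., 2026) and ARPO (Dong et al., 2025) both violate this assumption. Their theorem also evaluates a given design without identifying the best one. It leaves open whether hindsight, or a different estimator, could do much better.

We extend the theorem and answer this question.

1. **Any sampler.** Theorem 3.1 gives the exact bias and mean squared error of the A26 estimator without previsibility. Their formula is a special case.
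2. **Any unbiased estimator.** Theorem 3.4 decomposes the variance of every estimator that is unbiased in the sense of Definition 2.1. Its leading term sees the sampler only through one function, which cannot decrease along a rollout.
3. **The exact optimum.** Theorem 4.2 gives the least variance at each budget. Theorem 4.3 shows that bias does not improve the asymptotic constant, in the local minimax sense.
4. **The price of simple designs.** Theorem 4.4 determines the worst-case loss from using previsible kernels with the weights of A26.

Two design principles follow. A tree should branch where an index of upcoming noise per step sets a new record. It can beat independent completions with the same baseline exactly when some stopping rule isolates an initial segment that is quieter than average. The noise profile averaged by depth does not decide this: Section 5.2 has a flat profile and an $L$-fold gain at horizon $L$.

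## 2 Setup

We use the model of A26, with standard Borel action and observation spaces. A rollout $x=S_0,\dots,S_\tau$, with $\tau\le L$, appends an on-policy action and an observation to the history at each step. The terminal history receives a reward $r$ with $|r|\le R$. Other histories are *live*. We write $\mathbb E_s$ for a rollout started at $s$. For a function $F$ of one transition, $\mathbb E_sF$ means $\mathbb E_sF(S_1)$.

Let $\psi(s)$ be the score of the last action in $s$, and let $\Phi(s)$ be the sum of the scores along $s$. As in A26, $\mathbb E_s\psi=0$ and $\mathbb E_s\|\psi\|^2\le\sigma^2$. The value and its gradient are
$$V(s)=\mathbb E_s r,\qquad G(s)=\mathbb E_s\big[r\,(\Phi(S_\tau)-\Phi(s))\big],$$
so that $\|G\|\le RL\sigma$. For a function on live histories, put
$$\langle f\rangle=\mathbb E\sum_{t<\tau}f(S_t).$$
For a transition $s\to s'$, let $\delta=V(s')-V(s)$ and
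$$\varepsilon(\phi,a)=\delta(\psi+\phi)+a\psi+G(s')-G(s),\qquad C(s;\phi,a)=\mathbb E_s\|\varepsilon(\phi,a)\|^2 .$$
This is the gradient noise of A26 for a chain of length one. Since $G(s)=\mathbb E_s[V\psi+G]$, we have $\mathbb E_s\varepsilon=0$. The variance of a vector is the trace of its covariance.

**Adaptive samplers.** A sampler $\beta$ grows a tree whose edges are *drawn* or *pending*. It starts from the root with one pending edge, or two if group baselines are used. It has three moves.

- *Draw* a pending edge $e=(v,u)$ by sampling a fresh transition $s_v\to s_u$. If $s_u$ is live, $u$ receives one pending edge.
- *Open* another pending edge at a vertex with a live history.
- *Anchor* a vertex that has at least two outgoing edges. With group baselines, the root is always an anchor.

Each decision may depend on everything seen so far and on an independent random seed. The sampler must stop almost surely, with no edge pending. Its *cost* is the expected number of edges. For $e=(v,u)$ we write $s_e=s_v$, and $F(e)$ for a function of the transition on $e$.

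Opening and anchoring are *revisions*. A revision at $v$ is *late* if an edge leaving $v$ has already been drawn. A sampler with no late revisions is *forward*. Previsible kernels are forward, and so are rules that fork new vertices under a shared budget. The expansions of Tree-GRPO and the root restarts of ARPO are late.

**The anchored estimator.** Let $N_v$ count all edges leaving $v$, and write $\preceq$ for ancestry. Put $w(u)=\prod_{v\prec u}N_v^{-1}$, and $w(e)=w(u)$ for $e=(v,u)$. Set $\widehat V_u=r$ at a terminal vertex and $\widehat V_u=V(s_v)$ at the end of a pending edge $(v,u)$. Elsewhere, $\widehat V$ is the average over the children.

Let $\alpha(v)$ be the last anchor on the path to $v$, including $v$. The group baseline of $e=(v,u)$ is
$$b(e)=\frac{\widehat V_{\alpha(v)}-\rho_v\widehat V_u}{1-\rho_v},\qquad \rho_v=\frac{w(u)}{w(\alpha(v))}\le\frac12 .$$
It is the weighted mean over the leaves below $\alpha(v)$ that avoid $e$. We also allow a *fixed baseline* $b(e)=b(s_e)$, where $b$ is a bounded function. Define
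$$g=\sum_{e=(v,u)\text{ drawn}}w(e)\big(\widehat V_u-b(e)\big)\psi(e)+\sum_{e\text{ pending}}w(e)G(s_e).\tag{1}$$
Initially $g=G(x)$. On the final tree, $g$ is the estimator $\widehat g_{\beta,\alpha}$ of A26, or its fixed-baseline version $\widehat g_{\beta,b}$.

**General methods.** A *method* is a sampler together with an output
$$\widehat g=Y+\sum_e c_e\psi(e).\tag{2}$$
The scalar credits $c_e$ and the vector $Y$ are arbitrary measurable functions of the run. This form includes standardised advantages, critics and additive control variates.

Unbiasedness in a single model says nothing, since $Y=G(x)$ achieves it. We therefore perturb the model. Call a function $h$ of a transition *centred* if $\mathbb E_sh=0$ for every $s$. If also $\sup|h|<1$, the *$h$-tilted model* multiplies each transition law by $1+h$. This adds a fixed perturbation to the policy's logits and perturbs the environment. The scores become
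$$\psi^h=\psi-\kappa_h(s),\qquad \kappa_h(s)=\mathbb E_s[h\psi].$$
In the tilted model, a method keeps its rules for sampling, for $c_e$ and for $Y$, and uses $\psi^h$ in (2). We write $G^h$ for the tilted gradient at $x$.

**Definition 2.1 (Valid method).** A method of finite cost is *valid* if the following holds for every bounded centred $h$ and all sufficiently small $|\eta|$. In the $\eta h$-tilted model, the method stops almost surely and is unbiased for $G^{\eta h}$. Moreover, its output and $\sum_e|c_e|$ have second moments bounded uniformly in $\eta$.

The rules of a valid method may be tuned with full knowledge of the untilted model, and they may use hindsight. For example, one may sample completions until the second success and average all but the last (Haldane, 1945). The class excludes estimators whose unbiasedness relies on the exact action probabilities, such as analytic sums over actions.

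## 3 Main Results

### 3.1 Bias and error without previsibility

Just before $e=(v,u)$ is drawn, record its weight $w_e=w(e)$, its offset $a_e=V(s_v)-b(e)$, and the prefix score
$$\phi_e=\Phi(s_v)-\sum_{\substack{e'=(y,z)\text{ drawn}\\ z\not\preceq v,\ \alpha(y)\preceq v}}\frac{\rho_y}{1-\rho_y}\,\psi(e').\tag{3}$$
For a fixed baseline, $\phi_e=\Phi(s_v)$.

Next, consider opening an edge at $v$. Let $w(v)\widehat G_v$ be the part of (1) that comes from edges below $v$. Let $\phi_v^\circ$ be (3) with those edges omitted. The *hindsight jump* is
$$\Delta=-\frac{w(v)}{N_v+1}\Big[\big(\widehat V_v-V(s_v)\big)\phi_v^\circ+\widehat G_v-G(s_v)\Big]-\sum_{e'\text{ drawn below }v}w^+(e')\big(b^+(e')-b(e')\big)\psi(e').\tag{4}$$
A superscript $+$ marks a value after the move. For an anchoring move, $\Delta$ is the last term alone. For a fixed baseline, the last term vanishes.

**Theorem 3.1 (Exact error for any sampler).** *Let the sampler be forward or have finite cost, and let $\widehat g$ be $\widehat g_{\beta,\alpha}$ or $\widehat g_{\beta,b}$. Write $g_k$ for (1) after $k$ moves. Then*
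$$\mathbb E\widehat g-G(x)=\mathbb E\sum_{k\text{ late}}\Delta_k,\tag{5}$$
$$\boxed{\;\mathbb E\|\widehat g-G(x)\|^2=\mathbb E\sum_e w_e^2\,C(s_e;\phi_e,a_e)+\mathbb E\sum_{k\text{ late}}\Big[2\Delta_k\cdot\big(g_{k-1}-G(x)\big)+\|\Delta_k\|^2\Big].\;}\tag{6}$$
*In particular, every forward sampler gives an unbiased estimator, whose variance is the first sum in (6).*

The proof is in Appendix A. Dependence between branches is therefore harmless, even with group baselines. Only late revisions can create bias.

To recover Theorem 3.5 of A26, run a previsible pair $(\beta,\alpha)$ one fork region at a time. No revision is late, and between regions (1) is their truncated estimator. The increments within a region are orthogonal. The terms of (6) from one region therefore add up, in conditional expectation, to the variance of that region's increment. Their Lemma F.2 writes this variance as gradient noise plus sibling noise.

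### 3.2 Exact variance for every valid method

**Definition 3.2 (Intensity and effective baseline).** The *intensity* $m$ and the *effective baseline* $b$ of a valid method are defined by
$$\mathbb E\sum_e f(s_e)=\langle mf\rangle,\qquad \mathbb E\sum_e c_ef(s_e)=\langle (V-b)f\rangle\qquad\text{for all bounded }f.$$

The cost of the method is $\langle m\rangle$. Lemma B.1 shows that both functions exist and that $m$ is *monotone*, meaning that $m\ge1$ and $m$ does not decrease along a rollout.

**Definition 3.3 (Step noise).** For a baseline $b$, let
$$\xi_b=\varepsilon\big(\Phi(s),V(s)-b(s)\big),\qquad q_b(s)=\mathbb E_s\|\xi_b\|^2 .$$
Let $b_*(s)=\mathbb E_s[\xi_0\cdot\psi]/\mathbb E_s\|\psi\|^2$, with $0/0=0$. A subscript $*$ stands for $b=b_*$.

Since $\xi_b=\xi_0-b\psi$, we have $\mathbb E_s[\xi_*\cdot\psi]=0$ and $q_b=q_*+(b-b_*)^2\,\mathbb E_s\|\psi\|^2$.

**Theorem 3.4 (Exact gradient variance).** *Every valid method, whatever its sampler, satisfies*
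$$\boxed{\;\mathrm{Var}(\widehat g)=\Big\langle\frac{q_*}{m}\Big\rangle+\Big\langle\frac{(b-b_*)^2\,\mathbb E_s\|\psi\|^2}{m}\Big\rangle+\mathbb E\Big\|\widehat g-G(x)-\sum_e\frac{\xi_b(e)}{m(s_e)}\Big\|^2.\;}\tag{7}$$

The proof is in Appendix B. The first term is fixed by the allocation of samples, and the second is the penalty for the baseline. Together they equal $\langle q_b/m\rangle$. Random weights, estimated baselines and hindsight can otherwise act only through the third term, which is nonnegative. For RLOO with $k$ completions, $m=k$ and $b=V(x)$, and the third term is the sibling term of A26.

## 4 Design Implications

### 4.1 Where to branch

If $m$ were unconstrained, the best choice would be $m\propto\sqrt{q_b}$. But a new branch has to be paid for until it terminates. The right quantity therefore looks ahead.

**Definition 4.1 (Noise index).** For $b$ bounded or $b=b_*$, define
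$$\gamma_b(s)=\inf_{1\le T\le\tau}\frac{\mathbb E_s\sum_{t<T}q_b(S_t)}{\mathbb E_sT},\qquad \Gamma_b(S_t)=\max_{j\le t}\gamma_b(S_j),\qquad J_b=\big\langle\sqrt{\Gamma_b}\big\rangle .$$
The infimum is over stopping times. If $J_b>0$ and $B>\mathbb E\tau$, choose $\lambda>0$ so that
$$m_\lambda=\max\{1,\lambda\sqrt{\Gamma_b}\}\quad\text{satisfies}\quad\langle m_\lambda\rangle=B,$$
and put $\mathrm{OPT}_b(B)=\langle\Gamma_b/m_\lambda\rangle$. If $J_b=0$, put $m_\lambda=1$ and $\mathrm{OPT}_b(B)=0$.

**Theorem 4.2 (Least variance at every budget).** *Let $B>\mathbb E\tau$.*

1. *For bounded $b$, the minimum variance over valid methods with cost at most $B$ and effective baseline $b$ is $\mathrm{OPT}_b(B)$.*
2. *The infimum over all valid methods with cost at most $B$ is $\mathrm{OPT}_*(B)$.*
3. *In both cases,* $\;J_b^2/B\le\mathrm{OPT}_b(B)\le J_b^2/(B-\mathbb E\tau)$.

The proof is in Appendix C. The minimiser is a mixture of previsible kernels with oracle control variates. Hindsight does not lower the optimum.

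> **Record principle:** Branch where the noise index sets a new record. Keep the number of branches proportional to the square root of the record, subject to a minimum of one.

### 4.2 Can bias help?

For $0<\zeta<1$, consider all methods (2), biased or not, whose cost is at most $B$ in every tilted model with $\sup|h|\le\zeta$. Let $\mathcal R(B,\zeta)$ be the infimum, over these methods, of the worst mean squared error over these models.

**Theorem 4.3 (Local minimax constant).** *If the scores are bounded, then*
$$\lim_{\zeta\to0}\liminf_{B\to\infty}B\,\mathcal R(B,\zeta)=\lim_{\zeta\to0}\limsup_{B\to\infty}B\,\mathcal R(B,\zeta)=J_*^2 .$$

The proof is in Appendix D.

### 4.3 What simple designs lose

The ordinary weights $w$ need no control variates. With them, however, the inverse weight along a path can grow only by integer factors. This has a small price. Call a deterministic previsible kernel *dyadic* if all child counts below the root are powers of two.

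**Theorem 4.4 (Sharp price of simple designs).**

1. *For every valid method $\widehat g$ with bounded effective baseline $b$, some mixture $\beta$ of dyadic kernels has the same cost and*
$$\mathrm{Var}(\widehat g_{\beta,b})\le\tfrac98\,\mathrm{Var}(\widehat g).$$
2. *For every bounded $b$ and every $\zeta>0$, there is a dyadic kernel such that, with any number $n$ of root children,*
$$\mathrm{cost}(\beta)\,\mathrm{Var}(\widehat g_{\beta,b})\le\frac{J_b^2}{2\ln^22}+\zeta .$$
*For $b\equiv V(x)$, the root-anchored estimator of A26 satisfies the same bound in the limit $n\to\infty$.*
3. *Both constants are sharp. The constant $9/8$ cannot be lowered by allowing all forward samplers and all fixed baselines. There are also models, indexed by $L$, in which $b_*\equiv V(x)$ and every previsible pair $(\beta,\alpha)$ satisfies*
$$\mathrm{cost}(\beta)\,\mathrm{Var}(\widehat g_{\beta,\alpha})\ge\Big(\frac1{2\ln^22}-o(1)\Big)J_*^2\qquad(L\to\infty).$$
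*The same bound holds there for every forward sampler with a fixed baseline.*

The proof is in Appendix E.

> **Simplicity principle:** At a given baseline and a large budget, the best dyadic kernel is within 4.1% of every valid method.

### 4.4 When trees help

Fix a bounded baseline $b$ with $\langle q_b\rangle>0$, and let $\bar q=\langle q_b\rangle/\mathbb E\tau$ be the mean noise per step. For independent completions with this baseline, cost times variance equals $\mathbb E\tau\,\langle q_b\rangle$. The *relative variance* of a method is its own cost times variance, divided by this number. Taking $T=\tau$ in Definition 4.1 shows that $\gamma_b(x)\le\bar q$.

**Corollary 4.5.** *Over valid methods with effective baseline $b$, the infimum of the relative variance is*
$$\frac{J_b^2}{\mathbb E\tau\,\langle q_b\rangle}\ \ge\ \frac{\gamma_b(x)}{\bar q}.$$
*If $\gamma_b(x)=\bar q$, no such method has relative variance below one. If $\gamma_b(x)<\bar q$, one does at every budget $B>\mathbb E\tau$.*

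The proof is at the end of Appendix C.

> **When branching pays:** At a given baseline, branching pays if and only if some stopping rule isolates an initial segment with less noise per step than the whole rollout.

## 5 Examples

### 5.1 The bias of random expansion

**Setup.** Take the simplest form of Tree-GRPO's sampler. It finishes one rollout, chooses one of its $\tau$ live vertices uniformly, and adds one continuation there. Use a fixed baseline, and let $Z=\sum_{t<\tau}(r-b(S_t))\psi(S_{t+1})$ be the estimate from the first rollout.

**Result.** At the chosen depth $t$, equation (4) gives $\Delta=-\frac12(Z-\mathbb E[Z\mid S_t])$. By (5), the bias is
$$-\frac12\,\mathbb E\sum_{t<\tau}\mathrm{Cov}\big(Z,\,1/\tau\mid S_t\big).$$
This is a length bias, and it vanishes when all rollouts have the same length.

It can be nonzero even for a constant reward. Let $r=1$ and $b=0$, and let the only score be a fair sign $X$ at the first step. Let $\tau=1$ if $X=1$ and $\tau=2$ otherwise. The gradient is zero, but the estimator has mean $-1/8$.

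### 5.2 A flat profile with an $L$-fold gain

**Setup.** Every rollout has length $L$. The first action is a fair sign $X$ with score $X$, and later actions are deterministic. The observations are independent fair signs $Z_0,\dots,Z_{L-1}$. The first observation also carries an independent flag, raised with probability $\omega$. The reward is
$$r=Z_0+\omega^{-1/2}\,\mathbf 1\{\text{flag}\}\sum_{t\ge1}Z_t .$$
With $b=V(x)=0$, we have $\mathbb E\,q_b(S_t)=1$ at every depth.

**Result.** Take $n$ root children and give each flagged one $k=\lceil\omega^{-1/2}\rceil$ children. By (6), the variance is $(1+(L-1)/k)/n$. The cost is $n(L+\omega(k-1)(L-1))$. As $\omega\to0$, the relative variance tends to $1/L$.

This is the largest gain that a non-increasing profile permits at fixed length. Such a profile has $\gamma_b(x)\ge q_b(x)/L\ge\bar q/L$, and Corollary 4.5 applies. The example does not conflict with Proposition I.1 of A26, which assumes child counts independent of the data.

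## 6 Related work

**Tree policy gradients.** A26 is the closest work. The anchored estimator, the noise $C$, and the device of filling in an unfinished tree with true values are theirs. Lu et al. (2026) prove unbiasedness for prefix-measurable branching and bound the bias of their adaptive search, whereas Theorem 3.1 gives identities for both bias and error. Fu et al. (2026) adjust values for selection, Lee (2026) computes expected credit on trees of fixed shape, and He et al. (2026) analyse the variance of sibling advantages. EPIG-Tree (Khomich et al., 2026) derives a Neyman allocation over fixed candidate edges.

**Splitting.** Martingale variance formulas under population-dependent selection are standard for weighted ensembles (Aristoff, 2018; Webber et al., 2020). These methods may kill paths, so they face no monotonicity constraint. State-dependent branching is also studied by Melas (1993).

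The closest allocation results depend on time alone. Kahalé (2020) uses a convex hull, and Gupta and Juneja (2026) use isotonic regression. The latter round to dyadic trees with a factor $2/(e\ln2)$ for a different, worst-threshold criterion. Theorem 4.2 allows history-dependent allocation, and its lower bound covers all adaptive samplers and all valid estimators.

**Information bounds and borrowed tools.** Theorem 3.4 is a projection argument of the sequential Cramér–Rao type (Wolfowitz, 1947). Related bounds for independent trajectories with known action probabilities are due to Jiang and Li (2016), Huang and Jiang (2020), and Kallus and Uehara (2020). Our minimiser uses control variates in the spirit of their doubly robust estimators. Variance-optimal baselines are classical (Greensmith et al., 2004), and Theorem 4.3 uses the van Trees method (Gill and Levit, 1995).

The index is of the type introduced by Gittins (1979). Running extrema of such indices, and their use in monotone control, come from El Karoui and Karatzas (1993) and Bank and El Karoui (2004). Shifted power-of-two rounding and its constant $1/(\sqrt2\ln2)$ are due to Roundy (1985).

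## 7 Conclusion

Previsibility is not needed for an exact analysis of tree policy gradients, and dropping it does not lower the optimal variance. One index determines the optimum, and dyadic kernels nearly attain it.

Three limitations remain. The index is an oracle quantity, and we give no cheap way to estimate it. The lower bounds concern outputs of the form (2), with independent on-policy draws and no abandoned rollouts. Finally, local anchors can help by changing the effective baseline. Our lower bound $\mathrm{OPT}_*$ covers this effect, but we do not identify the best anchor map.

## A Increments of an adaptive tree

**Lemma A.1.** *Drawing $e$ changes $g$ by $w_e\,\varepsilon(\phi_e,a_e)$. A revision changes $g$ by $\Delta$, which is zero unless the revision is late.*

*Proof.* Suppose $\widehat V_u$ changes by $D$, while the weights and anchors outside the subtree of $u$ stay fixed. Let $e'=(y,z)$ be a drawn edge with $u\not\preceq y$.

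- If $z\preceq u$, then $\widehat V_z$ changes by $w(u)D/w(z)$ and $b(e')$ is unchanged. The term of $e'$ in (1) changes by $w(u)D\,\psi(e')$.
- If $z\not\preceq u$ and $\alpha(y)\preceq u$, the group baseline $b(e')$ changes by $w(u)D/[(1-\rho_y)w(\alpha(y))]$. The term changes by $-w(u)D\,\frac{\rho_y}{1-\rho_y}\psi(e')$.
- In all other cases, the term is unchanged.

When $e=(v,u)$ is drawn, $D=\delta$, so the previously drawn edges contribute $w_e\delta\phi_e$. The term $w_eG(s_v)$ is replaced by $w_e[(a_e+\delta)\psi(e)+G(s_u)]$, where $G(s_u)=0$ if $u$ is terminal. The total change is $w_e\varepsilon(\phi_e,a_e)$.

When an edge is opened at $v$, the estimate $\widehat V_v$ changes by $(V(s_v)-\widehat V_v)/(N_v+1)$. The edges not below $v$ therefore contribute the $\phi_v^\circ$ term of (4). Below $v$, all weights are multiplied by $N_v/(N_v+1)$, the baselines become $b^+$, and the term $w(v)G(s_v)/(N_v+1)$ is added. This gives the rest of (4). Anchoring $v$ changes only the baselines below $v$.

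If the revision is not late, all edges leaving $v$ are pending. Then $\widehat V_v=V(s_v)$, $\widehat G_v=G(s_v)$, and the sum in (4) is empty. □

*Proof of Theorem 3.1.* Put $X_k=g_k-G(x)$. Let $D_k$ be the increment of move $k$ if it is a draw, and zero otherwise. Given the past, a draw has mean zero and second moment $w_e^2C(s_e;\phi_e,a_e)$.

We first check integrability. The advantages in (1) are bounded by a constant $A$. The weights at any one depth sum to at most one, and so do the weights of the pending edges. Weights never increase. Cauchy–Schwarz therefore gives
$$\sup_k\|g_k\|\le A\Big(L\sum_ew_e\|\psi(e)\|^2\Big)^{1/2}+RL\sigma.\tag{8}$$
The sum has expectation at most $\sigma^2\mathbb E\sum_ew_e$. This is finite if the cost is finite. For a forward sampler, $w_e$ is the final weight of $e$, so $\sum_ew_e\le L$. In both cases $\sup_k\|X_k\|\in L^2$.

Next, $\mathbb E\sum_k\|D_k\|^2<\infty$. For a forward sampler this holds because $X_k=\sum_{j\le k}D_j$ is a martingale bounded in $L^2$.

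For a sampler of finite cost, number the children of each vertex in order of opening. The edge with label $(i_1,\dots,i_t)$ has $w_e\le1/(i_1\cdots i_t)$, so $\sum_ew_e^2\le\sum_{t\le L}(\pi^2/6)^t$. In (3) there are at most $L$ anchors, and for each anchor and depth the ratios $\rho_y$ sum over edges to at most one. Hence
$$\|\phi_e\|\le(L+2L^2)\max_{e'}\|\psi(e')\|.$$
The maximum has second moment at most $\sigma^2$ times the cost. Since $C(s_e;\phi_e,a_e)$ is at most a constant times $1+\|\phi_e\|^2$, the claim follows.

It follows that $\mathbb E\sum_kD_k=0$, which proves (5). Along every run,
$$\|\widehat g-G(x)\|^2=\sum_k\|D_k\|^2+2\sum_kX_{k-1}\cdot D_k+\sum_{k\text{ late}}\big(2X_{k-1}\cdot\Delta_k+\|\Delta_k\|^2\big).$$
The middle sum is the limit of a martingale whose square function is at most $\sup_k\|X_k\|\,(\sum_k\|D_k\|^2)^{1/2}$. This bound is integrable. A martingale with integrable square function has an integrable supremum (Davis, 1970), so the middle sum has mean zero. Taking expectations proves (6). □

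Theorem 3.1 and (8) also apply in tilted models. Thus every forward sampler of finite cost gives a valid method.

## B The variance decomposition

**Lemma B.1.** *Every sampler of finite cost has a monotone intensity. Every valid method has an effective baseline with $\langle|b|\rangle<\infty$.*

*Proof.* An edge is selected before its transition is sampled. Hence, for $F\ge0$,
$$\mathbb E\sum_eF(e)=\mathbb E\sum_e\mathbb E_{s_e}F.\tag{9}$$
By induction on depth, the tree almost surely avoids any set of histories that a single rollout almost surely avoids. Both measures in Definition 3.2 are therefore absolutely continuous with respect to $\langle\cdot\rangle$. They have finite total variation, so the Radon–Nikodym theorem gives integrable $m$ and $b$.

The root has a child, so $m(x)\ge1$. Let $f\ge0$ be supported on live histories other than $x$. Every live vertex has a child, so (9) gives
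$$\langle mf\rangle\ge\mathbb E\sum_{e=(v,u)}f(s_u)=\mathbb E\sum_{1\le t<\tau}m(S_{t-1})f(S_t).$$
Thus $m(S_t)\ge m(S_{t-1})$ almost surely. Replacing $m$ by its running maximum gives a version that is monotone everywhere. □

For centred $h$, put $I(h)=\sum_eh(e)$. This is a sum of martingale differences. Whenever the right side is finite, it has mean zero and
$$\mathbb E\,I(h)^2=\langle m\,\mathbb E_sh^2\rangle.\tag{10}$$

The next lemma is the standard argument by differentiability in quadratic mean. We include it because the size of the tree may be unbounded.

**Lemma B.2.** *Let $h$ be bounded and centred. Suppose that the sampler has finite cost and stops almost surely in the $\eta h$-tilted models for small $\eta$. If a function $Z$ of the run has uniformly bounded second moments in these models, then*
$$\frac{d}{d\eta}\Big|_{0}\mathbb E^{\eta h}Z=\mathbb E[Z\,I(h)].$$

*Proof.* The tilted law of the run has density $\Lambda_\eta=\prod_e(1+\eta h(e))$. Write $I=I(h)$, $\ell_\eta=\ln\Lambda_\eta$ and $U_\eta=(\sqrt{\Lambda_\eta}-1)/\eta$. Almost surely, $\ell_\eta/\eta\to I$ and $U_\eta\to I/2$.

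Expanding the logarithm and using (10) gives $-\mathbb E\ell_\eta/\eta^2\to\mathbb EI^2/2$. Since $\mathbb E\Lambda_\eta=1$,
$$\mathbb EU_\eta^2=-\frac{\mathbb E\ell_\eta}{\eta^2}-\frac2{\eta^2}\,\mathbb E\big[e^{\ell_\eta/2}-1-\ell_\eta/2\big].$$
The last integrand is nonnegative, so Fatou's lemma gives $\limsup\mathbb EU_\eta^2\le\mathbb EI^2/4$. With almost sure convergence, this implies $U_\eta\to I/2$ in $L^2$.

The variables $Z(\sqrt{\Lambda_\eta}+1)$ are bounded in $L^2$ and converge almost surely to $2Z$. They therefore converge weakly in $L^2$. Hence
$$\frac{\mathbb E^{\eta h}Z-\mathbb EZ}{\eta}=\mathbb E\big[Z(\sqrt{\Lambda_\eta}+1)U_\eta\big]\to\mathbb E[ZI].\qquad\square$$

*Proof of Theorem 3.4.* The tilted gradient is
$$G^{\eta h}=\mathbb E\Big[\prod_{t<\tau}\big(1+\eta h(S_{t+1})\big)\;r\,\Big(\Phi(S_\tau)-\eta\sum_{t<\tau}\kappa_h(S_t)\Big)\Big].$$
The martingale $\mathbb E[r\Phi(S_\tau)\mid S_t]=(V\Phi+G)(S_t)$ has increments $\xi_0$. Therefore
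$$\frac{d}{d\eta}\Big|_0G^{\eta h}=\big\langle\mathbb E_s[h\xi_0]-V\kappa_h\big\rangle.\tag{11}$$

The tilted output is $\widehat g-\eta W$, where $W=\sum_ec_e\kappa_h(s_e)$. Since $\kappa_h$ is bounded, validity lets us apply Lemma B.2 to both $W$ and $\widehat g$. Differentiating the unbiasedness identity shows that $\mathbb E[\widehat g\,I(h)]-\mathbb EW$ equals (11). By definition, $\mathbb EW=\langle(V-b)\kappa_h\rangle$. Hence
$$\mathbb E[\widehat g\,I(h)]=\big\langle\mathbb E_s[h\xi_b]\big\rangle.\tag{12}$$

By (10), $I$ is an isometry from the Hilbert space of centred functions with $\langle m\,\mathbb E_sh^2\rangle<\infty$ into the mean-zero random variables in $L^2$. Let $I(h_j)$ be the projection of the $j$th coordinate of $\widehat g$ onto its range. Equation (12) becomes
$$\big\langle\mathbb E_s[h\,(mh_j-\xi_{b,j})]\big\rangle=0$$
for every bounded centred $h$. The function $mh_j-\xi_{b,j}$ is integrable, because $\langle m\rangle$ and $\langle|b|\rangle$ are finite. It is also centred, so the identity extends to every bounded $h$. Thus $h_j=\xi_{b,j}/m$ almost everywhere.

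The projection of $\widehat g-G(x)$ is therefore $\sum_e\xi_b(e)/m(s_e)$. By (10), its squared norm is $\langle q_b/m\rangle$. Pythagoras' theorem gives (7). □

## C The optimal design

We drop the subscript $b$. For bounded $b$ and for $b_*$, the noise $q$ is at most a constant times $1+\|\Phi\|^2$. Its expected sum from any history is therefore finite.

### C.1 The index

**Lemma C.1.** *For $z\ge0$, let $T_z$ be the first time at which $\Gamma(S_t)>z$, or $\tau$ if there is none. Then $T_z$ maximises $\mathbb E\sum_{t<T}(z-q(S_t))$ over stopping times $0\le T\le\tau$. Moreover, for every measurable $f\ge0$,*
$$\langle q\,f(\Gamma)\rangle=\langle\Gamma f(\Gamma)\rangle.\tag{13}$$

*Proof.* Define by backward recursion
$$W_z(s)=z-q(s)+\mathbb E_s\big[\max\{W_z(S_1),0\}\,\mathbf 1\{S_1\text{ live}\}\big].$$
Backward induction shows that $W_z(s)$ is the best payoff from $s$ subject to $T\ge1$. It also shows that it is optimal to stop when $W_z$ first becomes negative. By the definition of $\gamma$, we have $W_z(s)\ge0$ if and only if $\gamma(s)\le z$. This proves that $\gamma$ is measurable and that $T_z$ is optimal.

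The optimal value is $F(z)=\langle(z-q)\mathbf 1\{\Gamma\le z\}\rangle$. As a maximum of affine functions with slopes in $[0,L]$, it is convex and Lipschitz. It has the subgradient $\mathbb ET_z=\langle\mathbf 1\{\Gamma\le z\}\rangle$ at $z$, and $F(0)=0$. Integrating gives $F(z)=\langle(z-\Gamma)\mathbf 1\{\Gamma\le z\}\rangle$.

Comparing the two expressions proves (13) for $f=\mathbf 1_{[0,z]}$. These functions determine a finite measure on $[0,\infty)$, so (13) holds for all $f$. □

**Lemma C.2.** *Every monotone $m$ with $\langle m\rangle\le B$ satisfies $\langle q/m\rangle\ge\langle q/m_\lambda\rangle=\mathrm{OPT}(B)$.*

*Proof.* The equality is (13), and the case $J=0$ is immediate. Otherwise $\langle m_\lambda\rangle$ increases continuously from $\mathbb E\tau$ to infinity, so the required $\lambda$ exists. Pointwise,
$$\frac qm+\frac m{\lambda^2}=q+\frac1{\lambda^2}+\int_1^\infty\Big(\frac{y^2}{\lambda^2}-q\Big)\mathbf 1\{m>y\}\,\frac{dy}{y^2}.$$
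For each $y$, monotonicity gives $\{m(S_t)>y\}=\{t\ge T\}$ for a stopping time $T$. Put $z=y^2/\lambda^2$. By Lemma C.1, the quantity $\langle(z-q)\mathbf 1\{m>y\}\rangle$ is smallest when $\{m>y\}=\{\Gamma>z\}$. The function $m_\lambda$ has these level sets for all $y\ge1$ at once. Integrating over $y$ gives
$$\langle q/m\rangle+\langle m\rangle/\lambda^2\ge\langle q/m_\lambda\rangle+B/\lambda^2,$$
and $\langle m\rangle\le B$ completes the proof. □

### C.2 Realising an intensity

Let $M$ be a positive integer-valued function on live histories, whose value at each history divides its value at every extension. Give the root $M(x)$ children. Give any other live vertex $u$, with parent $v$, exactly $M(s_u)/M(s_v)$ children. Then $w(e)=1/M(s_e)$.

Induction on depth gives $\mathbb E\sum_ew(e)f(s_e)=\langle f\rangle$. This kernel therefore has intensity $M$ in every model. Theorem 3.1 gives
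$$\mathrm{cost}(\beta)=\langle M\rangle,\qquad\mathrm{Var}(\widehat g_{\beta,b})=\langle q_b/M\rangle.\tag{14}$$

**Lemma C.3.** *For every monotone $m$ there is a random monotone $M$, with values in the powers of two, such that pointwise*
$$\mathbb EM=m,\qquad M\le2m,\qquad\mathbb E[1/M]\le\frac9{8m}.$$

*Proof.* Draw one uniform variable $U\in[0,1)$ for the whole tree. Write $m(s)=2^ky$ with $y\in[1,2)$. Put $M(s)=2^{k+1}$ if $U<y-1$, and $M(s)=2^k$ otherwise. For fixed $U$, this is a non-decreasing function of $m(s)$. Its mean is $m(s)$, and $m\,\mathbb E[1/M]=y(3-y)/2\le9/8$. □

**Lemma C.4.** *For every bounded $b$ and every monotone $m$ with $\langle m\rangle<\infty$, some valid method has intensity $m$, effective baseline $b$ and variance $\langle q_b/m\rangle$.*

*Proof.* Use the mixture of kernels from Lemma C.3. Keep $V$, $G$ and $\delta$ at their untilted values, and set
$$Y=G(x)+\sum_{e=(v,u)}\frac{G(s_u)-G(s_v)}{m(s_v)},\qquad c_e=\frac{V(s_e)-b(s_e)}{m(s_e)}+\sum_{e'=e\text{ or below }e}\frac{\delta(e')}{m(s_{e'})}.$$
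In the untilted model, the output is $G(x)+\sum_e\xi_b(e)/m(s_e)$. By (10), its variance is $\langle q_b/m\rangle$.

In a tilted model, the intensity is still $m$. The mean output is therefore
$$G(x)+\mathbb E^h\sum_{t<\tau}\Big[\delta(S_{t+1})\Phi^h(S_{t+1})+(V-b)(S_t)\,\psi^h(S_{t+1})+G(S_{t+1})-G(S_t)\Big],$$
where $\Phi^h$ sums the tilted scores. The terms in $G$ cancel. Summation by parts turns the rest into $\mathbb E^h\sum_t(r-b(S_t))\psi^h(S_{t+1})=G^h$.

The same summation by parts gives $\mathbb E\sum_ec_ef(s_e)=\mathbb E\sum_t(r-b(S_t))f(S_t)$. The effective baseline is thus $b$.

Finally, $1/m(s_e)\le2w(e)$. Hence $Y$ is bounded, and $|c_e|$ is at most a constant times $w(e)$. The moment conditions of Definition 2.1 follow as in (8). □

### C.3 Proofs of the design results

*Proof of Theorem 4.2.* Theorem 3.4 gives $\mathrm{Var}(\widehat g)\ge\langle q_b/m\rangle\ge\langle q_*/m\rangle$. Lemmas B.1 and C.2 then give the lower bounds in parts 1 and 2. Lemma C.4 with $m=m_\lambda$ attains the first.

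For the second, take the optimal intensity for $b_*$, and let $b_k$ be $b_*$ clipped to $[-k,k]$. Then $q_{b_k}\le q_0$ and $q_{b_k}\to q_*$. By dominated convergence, the variances in Lemma C.4 tend to $\mathrm{OPT}_*(B)$.

For part 3, assume $J>0$. Cauchy–Schwarz gives $J^2\le B\,\mathrm{OPT}(B)$. The upper bound follows from $\mathrm{OPT}(B)\le J/\lambda$ and $B\le\mathbb E\tau+\lambda J$. □

*Proof of Corollary 4.5.* By Theorem 4.2, the infimum of cost times variance is $J^2$. Since $\Gamma\ge\gamma(x)$, we have $J^2\ge(\mathbb E\tau)^2\gamma(x)$. This proves the display and the case $\gamma(x)=\bar q$.

If $\gamma(x)<\bar q$, choose $T$ whose ratio in Definition 4.1 is below $\bar q$. Then $\mathbb E(\tau-T)>0$, and the noise per step from $T$ onwards exceeds $\bar q$. For small $\eta>0$, the function
$$m(S_t)=\frac B{\mathbb E\tau}+\eta\Big(\frac{\mathbf 1\{t\ge T\}}{\mathbb E(\tau-T)}-\frac{\mathbf 1\{t<T\}}{\mathbb ET}\Big)$$
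is monotone and has cost $B$. At $\eta=0$, the value $\langle q/m\rangle$ corresponds to relative variance one, and its derivative is negative. Lemma C.4 supplies the method. □

## D Biased methods

*Proof of Theorem 4.3.* Throughout, $q$, $\Gamma$ and $J$ refer to $b_*$. For the lower bound we may assume $J>0$.

**A least favourable family.** Let $A_k=\{s:|b_*(s)|\le k,\ \Gamma(s)\ge1/k\}$, and define the vector-valued function
$$H=\mathbf 1_{A_k}(s)\,\xi_*/\sqrt{\Gamma(s)}.$$
It is bounded and centred, and $\mathbb E_s[H\cdot\psi]=0$. For small $\eta\in\mathbb R^d$, where $d$ is the dimension of the score, tilt by $h=\eta\cdot H$.

On a fixed run, the tilted output is
$$\widehat g_\eta=\widehat g-\sum_ec_e\,\mathbb E_{s_e}[\psi H^\top]\,\eta .$$
Each matrix here has trace zero. Thus $\operatorname{div}_\eta\widehat g_\eta=0$, whatever the credits. On the other hand, (11) gives
$$\operatorname{div}_\eta G^{\eta\cdot H}\big|_{\eta=0}=\big\langle\mathbf 1_{A_k}\,q/\sqrt\Gamma\big\rangle=:J_k,$$
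and $J_k\uparrow J$ by (13). Take $k$ large enough that $J_k>0$.

**Information per unit of cost.** Let $f(s)=\mathbb E_s\|H\|^2=\mathbf 1_{A_k}q/\Gamma$. For a rollout from a live history $s$, let $\Gamma^s\le\Gamma$ be the running maximum of $\gamma$ started at $s$. Then $f\le q/\max\{\Gamma^s,1/k\}$. Applying (13) with $s$ as the root gives
$$\mathbb E_s\sum_{t<\tau}f(S_t)\le\mathbb E_s\tau .$$
Under a tilt of size at most $\zeta$, rollout densities lie between $(1-\zeta)^L$ and $(1+\zeta)^L$. The inequality therefore holds in the tilted model with an extra factor $K_\zeta=((1+\zeta)/(1-\zeta))^L$.

The tilted intensity is monotone, by Lemma B.1. Write it as the sum of its nonnegative increments along the rollout, counting its initial value as the first increment. Apply the inequality at the history where each increment occurs. This gives $\mathbb E^{\eta\cdot H}\sum_ef(s_e)\le K_\zeta B$.

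Let $\Lambda_\eta=\prod_e(1+\eta\cdot H(e))$. The score $\nabla\ln\Lambda_\eta=\sum_eH(e)/(1+\eta\cdot H(e))$ is a sum of martingale differences in the tilted model. It has mean zero and second moment at most $K_\zeta B/(1-\zeta)$.

**The van Trees step.** Choose a ball around zero on which the tilts have size at most $\zeta$ and $\operatorname{div}G^{\eta\cdot H}\ge(1-\zeta)J_k$. This is possible because $G^{\eta\cdot H}$ is a polynomial in $\eta$. Let $\nu$ be a $C^1$ density supported in this ball, with $I_\nu=\int\|\nabla\nu\|^2/\nu<\infty$. For each run, integration by parts gives
$$\int\big(\widehat g_\eta-G^{\eta\cdot H}\big)\cdot\nabla(\nu\Lambda_\eta)\,d\eta=\int\nu\Lambda_\eta\operatorname{div}G^{\eta\cdot H}\,d\eta .$$
We may assume that the method has finite risk. Take expectations, and apply Cauchy–Schwarz under the joint law of $\eta$ and the run. This yields
$$\mathcal R(B,\zeta)\ge\frac{(1-\zeta)^2J_k^2}{I_\nu+K_\zeta B/(1-\zeta)}.$$
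Multiply by $B$. Then let $B\to\infty$, $k\to\infty$ and $\zeta\to0$, in that order.

**The upper bound.** The proof of Theorem 4.2 gives a method from Lemma C.4 whose cost times variance is arbitrarily close to $J^2$. Bounded scores make $\Gamma$ bounded, so this method has bounded tree size and bounded output. Its tilted cost and variance therefore converge to their untilted values, uniformly over $\sup|h|\le\zeta$, as $\zeta\to0$. It is unbiased in every tilted model. Averaging as many independent copies as the budget allows proves the upper bound. □

## E Rounding and its sharpness

*Proof of Theorem 4.4(1).* Apply Lemma C.3 to the intensity $m$ of the given method. Every kernel in the mixture is unbiased. By (14), the mixture has cost $\langle m\rangle$ and variance at most $\frac98\langle q_b/m\rangle$. Theorem 3.4 gives $\langle q_b/m\rangle\le\mathrm{Var}(\widehat g)$. □

*Proof of Theorem 4.4(2).* For $\eta>0$, put $\mu=\sqrt{\Gamma_b}+\eta$ and $\ell=\log_2(\mu/\mu(x))$. For $U\in[0,1)$, let $M_U=n2^{\lfloor\ell+U\rfloor}$. This function is proportional to $\mu\,2^{-\{\ell+U\}}$, where braces denote the fractional part. By (14), its cost times variance is $P_UQ_U$, where
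$$P_U=\big\langle\mu\,2^{-\{\ell+U\}}\big\rangle,\qquad Q_U=\big\langle(q_b/\mu)\,2^{\{\ell+U\}}\big\rangle .$$
For uniform $U$, the means of these factors are $\langle\mu\rangle/(2\ln2)$ and $\langle q_b/\mu\rangle/\ln2$. By (13), $\langle q_b/\mu\rangle=\langle\Gamma_b/\mu\rangle\le J_b$. Cauchy–Schwarz applied to $\mathbb E\sqrt{P_UQ_U}$ shows that some value of $U$ satisfies
$$P_UQ_U\le\frac{(J_b+\eta\,\mathbb E\tau)\,J_b}{2\ln^22}.$$
Taking $\eta$ small proves the first claim.

Now let the root $\varnothing$ be the only anchor. For $e=(v,u)$ we have $\widehat V_\varnothing-b(e)=w(e)(\widehat V_u-b(e))$. Hence
$$\widehat g_{\beta,\alpha}-\widehat g_{\beta,V(x)}=-\big(\widehat V_\varnothing-V(x)\big)\sum_ew(e)\psi(e)+\sum_ew(e)^2\big(\widehat V_u-b(e)\big)\psi(e).$$
The first term has the form $-n^{-2}\sum_{i,j}D_i\Psi_j$. The pairs $(D_i,\Psi_i)$ come from the $n$ root subtrees, and are independent and centred, with $|D_i|\le2R$ and $\mathbb E\|\Psi_i\|^2\le L\sigma^2$. Only $O(n^2)$ terms survive in its expected square, so its $L^2$ norm is $O(1/n)$.

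The second term has norm at most $(2R/n)\sum_ew(e)\|\psi(e)\|$, which is also $O(1/n)$ in $L^2$. The two variances therefore differ by $O(n^{-3/2})$, while the cost is proportional to $n$. □

*Proof of Theorem 4.4(3).* Use the model of Section 5.2 without the flag, and with reward
$$r=\sum_{t=0}^{L-1}\frac{Z_t}{L-t}.$$
Then $G=0$, $b_*=V(x)=0$ and $q_*(S_t)=(L-t)^{-2}$. The noise is deterministic and increasing. Hence $\Gamma_*=q_*$ and $J_*=\ln L+O(1)$.

**The constant $9/8$.** Take $L=1$. By Lemma C.4, some valid method has cost $3/2$ and variance $2/3$. A forward sampler with $N$ root children and a fixed baseline has variance at least $\mathbb E[1/N]$. For positive integers, $1/N\ge(3-N)/2$. At cost $3/2$, the variance is therefore at least $\frac34=\frac98\cdot\frac23$.

**Reduction to a fixed baseline.** Only root edges carry scores, and their anchor is the root. For a previsible pair with $N$ root children,
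$$\widehat g_{\beta,\alpha}=\frac1N\sum_iX_i\widehat V_i-\frac1{N(N-1)}\sum_{i\ne j}X_i\widehat V_j .$$
Given $N$, the pairs $(X_i,\widehat V_i)$ are independent and centred, so the two sums are orthogonal. The first is $\widehat g_{\beta,0}$. It thus suffices to treat forward samplers with a fixed baseline. By Theorem 3.1, their variance is at least $\mathbb E\sum_ew(e)^2q_*(s_e)$.

**The constant $1/(2\ln^22)$.** Descend the final tree by choosing children uniformly. Let $M_t$ be the inverse weight of the edge taken at depth $t$. Then
$$\mathrm{cost}=\mathbb E\sum_tM_t,\qquad\mathrm{Var}\ge\mathbb E\sum_t\frac1{(L-t)^2M_t}.$$
For $\lambda>0$, put $y_j=\ln(\lambda/M_{L-j})$. It follows that
$$\lambda\,\mathrm{Var}+\frac{\mathrm{cost}}\lambda\ge2\,\mathbb E\sum_{j=1}^L\frac{\cosh(\ln j-y_j)}j.\tag{15}$$

Let $c=\frac12\ln2$. Each $M_t$ divides $M_{t+1}$, so the distinct values among the $y_j$ form a set $\mathcal Y$ with gaps of at least $2c$. Define
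$$\chi(z)=\max\{\cosh c-\cosh z,\,0\},\qquad F(z)=\cosh c-\sum_{y\in\mathcal Y}\chi(z-y).$$
Then $\cosh(\ln j-y_j)\ge F(\ln j)$. The translates of $\chi$ do not overlap, so $F$ is bounded and Lipschitz with absolute constants. Consequently
$$\sum_{j\le L}\frac{F(\ln j)}j=\int_0^{\ln L}F(z)\,dz+O(1).$$

At most $\ln L/(2c)+2$ translates meet $[0,\ln L]$, and each has integral $2c\cosh c-2\sinh c$. The integral of $F$ is therefore at least $(\sinh c/c)\ln L-O(1)$. This bound is uniform in $\lambda$ and in the tree.

Finally, $\sinh c/c=1/(\sqrt2\ln2)$. Minimising the left side of (15) over $\lambda$ gives
$$\sqrt{\mathrm{cost}\cdot\mathrm{Var}}\ \ge\ \frac{\ln L}{\sqrt2\ln2}-O(1).$$
Since $J_*=\ln L+O(1)$, squaring proves the claim. □
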